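# Second-Order Sweeping Processes by Sobolev Fields of Subspaces of ℝᵈ: Almost Everywhere Well-Posedness under a Divergence Bound, with the Sharp Exponent Two

Claude

*Autonomous unpublished manuscript*

**Abstract** We study second-order state-dependent sweeping processes in $\mathbb R^d$ whose moving set is a linear subspace, for instance a rotating hyperplane, and whose perturbation is a Lipschitz force. The subspace is only a $W^{1,2}_{\rm loc}$ function of time and state. It may thus be discontinuous, and the vector field in phase space is merely locally square integrable. Under a bound on the divergence of the field of subspaces, we prove that there is exactly one regular Lagrangian flow and that this flow is stable. The catching-up algorithm, with the moving set averaged at the scale of the time step, converges with order one from almost every initial condition. The exponent two is sharp. We construct a continuous field of planes in $\mathbb R^3$ which satisfies the divergence bound and is of class $W^{1,p}_{\rm loc}$ for every $p<2$, but has no such flow. For this field, almost every initial condition in an open set has uncountably many solutions.

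**Keywords** Moreau's sweeping process · Nonholonomic constraint · Regular Lagrangian flow · Catching-up algorithm

**Mathematics Subject Classification** 34A60 · 34A36 · 49J53 · 70F25

## 1 Introduction

Moreau's sweeping process [1] describes a point dragged by a moving convex set. In the second-order version, which goes back to Castaing [2], the point is the velocity of a particle and the set depends on its position. Existence has been proved in many settings, as a rule for sets that are Lipschitz in the state (see, e.g., [3–6]). Adly and Le [5] required Lipschitz continuity only after truncation by a ball, in order to admit unbounded sets such as a rotating hyperplane. This example has a mechanical meaning: for a moving linear subspace, the sweeping process is the Lagrange–d'Alembert equation of a particle under a constraint that may be nonholonomic. Uniqueness is much less understood. For first-order state-dependent processes it is known when the sets depend smoothly on the state [7, 8]. The argument of [5, Theorem 3.3] applies monotonicity to the normal cones of two different sets, and its conclusion can fail (Remark 2).

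In this paper we determine the Sobolev exponent that a rotating subspace of $\mathbb R^d$ needs in order to generate a flow. The reaction force contains the derivative of the projection $P(t,x)$ onto the subspace. A direct application of the theory of DiPerna, Lions and Ambrosio [9, 10] therefore requires two derivatives of $P$. We show that one square-integrable derivative suffices, provided that the force is Lipschitz and a divergence is locally bounded. We obtain existence, uniqueness and stability of the flow, which is defined almost everywhere. After a local averaging of the moving set, the algorithm of [5] converges with order one from almost every initial condition. If the derivative is only in $L^p_{\rm loc}$ for all $p<2$, the flow may fail to exist. The restriction to subspaces matters, since the uniqueness criterion that we prove is already false for half-lines.

To our knowledge, the closest earlier results concern unconstrained or holonomic motion. Champagnat and Jabin [11] constructed the flow of Newton's equation for forces in $H^{3/4}\cap L^\infty$. Geodesics are known to behave better than the Christoffel symbols suggest when the curvature is controlled: see Hartman [12] and Lange [13] for $C^2$ surfaces and submanifolds, and [14] for connections of low regularity. Kapovitch, Lytchak and Petrunin [15] constructed the geodesic flow almost everywhere on convex hypersurfaces. Here the subspaces need not be continuous or tangent to submanifolds, and no sign condition is imposed. The role of Gauss's equation is played by an identity for two trajectories which is quadratic in first differences of $P$ (Lemma 3.2).

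We take the use of maximal functions along trajectories from Crippa and De Lellis [16], its one-sided form from Caravenna and Crippa [17], and the superposition principle from [10, 18]. Our counterexample mixes at finer and finer scales, as do those of Aizenman [19] and Depauw [20]. Its mechanism resembles the compositions of standard maps studied by Blumenthal [21].

Section 2 collects the tools. The theorems are stated and proved in Sect. 3, and Sect. 4 contains concluding comments.

## 2 Notation and Preliminaries

Let $H=\mathbb R^d$, $1\le k<d$ and $T>0$. We write $\|\cdot\|$ for the Euclidean norm of vectors and matrices, $\|\cdot\|_2$ for the norm of $L^2(0,T)$, and $\mathbb B$ for the closed unit ball. Lebesgue measure is denoted by $|\cdot|$, Hausdorff measure by $\mathcal H^k$, and the image of a measure $\mu$ under $f$ by $f_\#\mu$. The normal cone $N_C(v)$ of a subspace $C$ is $C^\perp$ if $v\in C$, and is empty otherwise.

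Let $\mathcal G$ be the compact manifold of orthogonal projections of rank $k$. The distance between two of them is equivalent to the Hausdorff distance between their ranges truncated by $\mathbb B$. The tangent space $T_Q\mathcal G$ consists of the symmetric matrices $B$ with $B=BQ+QB$. They satisfy

$$QBQ=0,\qquad d(Q+B,\mathcal G)\le\min\{\|B\|,c\|B\|^2\}.\tag{1}$$

If $A=BQ-QB$, the curve $e^{sA}Qe^{-sA}$ has initial velocity $B$, and $A=B$ on $\operatorname{ran}Q$. Hence, for $\varphi\in C_c^\infty(H)$, the derivative of the smooth function $Q\mapsto\int_{\operatorname{ran}Q}\varphi\,d\mathcal H^k$ in the direction $B$ equals

$$\int_{\operatorname{ran}Q}\langle\nabla\varphi(v),Bv\rangle\,d\mathcal H^k(v).\tag{2}$$

We recall some pointwise properties of Sobolev maps (see [16, 22] and [23, Chapters 4 and 6]).

**Lemma 2.1** *Let $m\ge2$ and let $P\in W^{1,2}_{\rm loc}(\mathbb R^m;\mathcal G)$ be Borel. There is a Borel function $g:\mathbb R^m\to[1,+\infty]$ in $L^2_{\rm loc}$ with the following properties.*

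(i) *$\|P(z)-P(z')\|\le(g(z)+g(z'))\|z-z'\|$ for all $z\ne z'$.*

(ii) *If $g(z)<\infty$, then $DP(z)$ takes values in $T_{P(z)}\mathcal G$ and $\|DP(z)\|\le g(z)$. Moreover,*

$$\omega(z,r):=\frac1{r|r\mathbb B|}\int_{r\mathbb B}\|P(z+y)-P(z)-DP(z)y\|\,dy$$

*is at most $g(z)$ for $r\le1$, and tends to $0$ with $r$.*

(iii) *If $P$ is continuous and belongs to $W^{1,p}_{\rm loc}$ with $p>m$, one can also require the following. Whenever $g(z)<\infty$, $P$ is differentiable at $z$ and $\|P(z)-P(z')\|\le g(z)\|z-z'\|$ for all $z'$.*

One sets $g=+\infty$ on a suitable null set and $g=c(1+\mathcal M\|DP\|)$ elsewhere, where $\mathcal M$ is the maximal operator over radii at most one. Thus a bound on $P$ in $W^{1,2}_{\rm loc}$ gives a bound on $g$ in $L^2_{\rm loc}$. For (iii) one uses $(\mathcal M\|DP\|^{\bar p})^{1/\bar p}$, with $m<\bar p<p$, and Morrey's inequality.

The next lemma is the superposition principle [18, Theorem 8.2.1]. We denote by $e_t$ the evaluation of a curve at time $t$.

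**Lemma 2.2** *Let $(\sigma_t)_{t\in[0,T]}$ be a narrowly continuous family of finite nonnegative measures on $\mathbb R^m$. Suppose that $\partial_t\sigma_t+\operatorname{div}(b\sigma_t)=0$ for a Borel field $b\in L^2(\sigma_t\,dt)$. Then there is a finite measure $\mathbf m$ on $C([0,T];\mathbb R^m)$, concentrated on absolutely continuous integral curves of $b$, with $(e_t)_\#\mathbf m=\sigma_t$ for all $t$.*

We need a version for supersolutions.

**Lemma 2.3** *Let $(\nu_t)_{t\in[0,T]}$ be a narrowly continuous family of finite nonnegative measures supported in a fixed compact set. Suppose that $\partial_t\nu_t+\operatorname{div}(b\nu_t)=\lambda_t$, where $b\in L^2(\nu_t\,dt)$ is Borel and $(\lambda_t)$ is a Borel family of nonnegative measures with bounded masses. Then there is a finite measure $\mathbf m$, concentrated on integral curves of $b$, with $(e_0)_\#\mathbf m=\nu_0$ and $(e_t)_\#\mathbf m\le\nu_t$ for all $t$.*

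*Proof* Let $\kappa_\varepsilon$ be an even, compactly supported mollifier in space. Put

$$\nu_t^\varepsilon:=\nu_t*\kappa_\varepsilon+\varepsilon,\qquad b^\varepsilon:=\big((b\nu_t)*\kappa_\varepsilon\big)/\nu_t^\varepsilon .$$

The spatial $C^2$ norm of $b^\varepsilon$ is integrable in time, so $b^\varepsilon$ has a flow of diffeomorphisms $X_t^\varepsilon$. Since $\partial_t\nu^\varepsilon+\operatorname{div}(b^\varepsilon\nu^\varepsilon)\ge0$, the quantity $\nu_t^\varepsilon(X_t^\varepsilon)\det DX_t^\varepsilon$ is nondecreasing in $t$. Consequently $\sigma_t^\varepsilon:=(X_t^\varepsilon)_\#(\nu_0*\kappa_\varepsilon)$ has density $\beta^\varepsilon\nu_t^\varepsilon$ with $0\le\beta^\varepsilon\le1$. For every test function $\varphi$,

$$\iint\varphi\,d\sigma^\varepsilon_t\,dt=\iint(\varphi\beta^\varepsilon)*\kappa_\varepsilon\,d\nu_t\,dt+O(\varepsilon),\qquad
\iint\varphi b^\varepsilon d\sigma^\varepsilon_t\,dt=\iint\big((\varphi\beta^\varepsilon)*\kappa_\varepsilon\big)b\,d\nu_t\,dt .$$

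Along a sequence $\varepsilon\to0$, the functions $\beta^\varepsilon*\kappa_\varepsilon$ converge weakly-star in $L^\infty(\nu_t\,dt)$ to some $\beta$ with values in $[0,1]$. Moreover, $(\varphi\beta^\varepsilon)*\kappa_\varepsilon-\varphi\,(\beta^\varepsilon*\kappa_\varepsilon)\to0$ uniformly. Thus $\sigma_t=\beta\nu_t$ solves the continuity equation with field $b$ and initial value $\nu_0$. Its narrowly continuous representative [18, Lemma 8.1.2] satisfies $\sigma_t\le\nu_t$ for all $t$, and Lemma 2.2 applies. □

## 3 Main Results

We consider

$$(\mathcal S)\quad\begin{cases}\ddot u(t)\in-N_{C(t,u(t))}(\dot u(t))-F(t,u(t),\dot u(t))\quad\text{a.e. }t\in[0,T],\\ u(0)=u_0,\quad\dot u(0)=v_0,\end{cases}$$

where $C(t,x)$ is a $k$-dimensional linear subspace of $H$, with orthogonal projection $P(t,x)$. A *solution* is a $C^1$ curve with absolutely continuous derivative which satisfies $(\mathcal S)$. The inclusion means that, almost everywhere,

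$$P(t,u)\dot u=\dot u,\qquad P(t,u)\big(\ddot u+F(t,u,\dot u)\big)=0.\tag{3}$$

**Assumption 1** The map $P$ belongs to $W^{1,2}_{\rm loc}(\mathbb R\times H;\mathcal G)$, and $F:\mathbb R\times H\times H\to H$ is Lipschitz.

We use a Borel representative for which $t\mapsto P(t,\cdot)$ is continuous in $L^2_{\rm loc}(H)$, and the continuous representative if there is one. We fix $g$ as in Lemma 2.1, including (iii) when it applies.

**Assumption 2** There is a positive $\rho\in W^{1,1}_{\rm loc}(H)$ such that $\rho$, $1/\rho$ and $P\operatorname{div}_x(\rho P)$ are locally essentially bounded. The divergence is taken row by row.

*Remark 1* (i) If $C=\mathbb Rb$ with $\|b\|=1$, then $P\operatorname{div}(\rho P)=\operatorname{div}(\rho b)\,b$. Assumption 2 is then the usual divergence condition for $\dot x=b(t,x)$.

(ii) Assumption 2 holds with $\rho=1$ if $P$ is locally Lipschitz. It also holds for $C(t,x)=\mathbb R^m\times D(t,x_1,\dots,x_m)$, where $D$ is any Sobolev field of subspaces of $\mathbb R^{d-m}$, because then $\operatorname{div}P=0$. Such constraints are in general nonholonomic; the knife edge is an example.

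(iii) Let $\psi\in W^{2,1}_{\rm loc}(\mathbb R^k;\mathbb R^{d-k})$ be Lipschitz, and let $\Phi(y)=(y,\psi(y))$. Take $C(y,\zeta)=\operatorname{ran}D\Phi(y)$ and $\rho=\det(D\Phi^\top D\Phi)^{1/2}$. Then $\operatorname{div}(\rho P)$ is $\rho$ times the mean curvature vector of the graph, so $P\operatorname{div}(\rho P)=0$. This identity is algebraic in $D\psi$ and $D^2\psi$, and therefore holds for weak derivatives. In particular, our results cover the geodesic equation of Lipschitz $W^{2,2}_{\rm loc}$ graphs of any dimension and codimension.

The admissible states at time $t$ carry the measure

$$\mu_t(E):=\int_H\mathcal H^k\big(\{v\in C(t,x):(x,v)\in E\}\big)\,\rho(x)\,dx,\qquad E\subset H\times H .$$

**Definition 3.1** A solution $u$ is *regular* if $\int_0^Tg(t,u(t))^2dt<\infty$. A *regular Lagrangian flow*, or simply a *flow*, is a Borel map that assigns to $\mu_0$-almost every $\xi=(u_0,v_0)$ a solution $u_\xi$ of $(\mathcal S)$, with the following property. For every $R>0$ there is $K_R$ such that the maps $X_t(\xi):=(u_\xi(t),\dot u_\xi(t))$ satisfy

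$$(X_t)_\#(\mu_0|_{R\mathbb B})\le K_R\,\mu_t\quad\text{for all }t\in[0,T].\tag{4}$$

Let $\mathcal E(x,v):=1+\|x\|^2+\|v\|^2$. Choose $L\ge0$ such that

$$2\langle x-F(t,x,v),v\rangle\le L\,\mathcal E(x,v)\quad\text{on }[0,T]\times H\times H.\tag{5}$$

By (3), $\langle\ddot u+F,\dot u\rangle=0$, so $\dot{\mathcal E}\le L\mathcal E$ along every solution. Hence the states of solutions starting in $R\mathbb B$ remain in a ball $M\mathbb B$, with $M$ independent of $P$. For a flow, (4) then gives

$$\int_{R\mathbb B}\int_0^T\phi(t,u_\xi(t))\,dt\,d\mu_0(\xi)\le K_R'\int_{[0,T]\times M\mathbb B}\phi\,dt\,dx\tag{6}$$

for all Borel $\phi\ge0$. Here $K_R'$ depends only on $k$, $K_R$, $M$ and the bound of $\rho$ on $M\mathbb B$. Up to the end of the proof of Theorem 3.4, constants $c$ depend only on $d,T,F$ and $R$.

**Theorem 3.1** *(Existence) Under Assumptions 1 and 2, problem $(\mathcal S)$ has a regular solution for $\mu_0$-almost every initial condition.*

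*Proof* Define on phase space the field

$$b(t,x,v):=\Big(v,\ \Big(\partial_tP+\sum_jv_j\partial_jP\Big)v-PF\Big).$$

Let $\varphi\in C_c^\infty(]0,T[\times H\times H)$. The functions $\rho\int_{C(t,x)}\varphi\,d\mathcal H^k$ and $\rho\int_{C(t,x)}\varphi v_j\,d\mathcal H^k$ of $(t,x)$ are compactly supported and belong to $W^{1,1}$. Their derivatives have zero integral, and can be computed by the chain rule and (2). Differentiate the first function in $t$ and the second in $x_j$, and sum over $j$. This gives

$$\iint\big(\partial_t\varphi+\langle\nabla_v\varphi,(\partial_tP)v\rangle\big)\,d\mu_t\,dt=0,$$

$$\iint\Big(\langle\nabla_x\varphi,v\rangle+\sum_jv_j\langle\nabla_v\varphi,(\partial_jP)v\rangle+\frac\varphi\rho\langle v,\operatorname{div}(\rho P)\rangle\Big)\,d\mu_t\,dt=0.$$

Integrating the force term by parts on each subspace $C(t,x)$, we obtain

$$\partial_t\mu_t+\operatorname{div}(b\mu_t)=a\mu_t,\qquad a:=\rho^{-1}\langle v,P\operatorname{div}(\rho P)\rangle-\operatorname{div}_C(PF).\tag{7}$$

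Here $\operatorname{div}_C$ is the divergence with respect to $v\in C(t,x)$. The function $a$ is locally bounded.

Fix $R>0$. Take a smooth nonincreasing function $\chi$ equal to $1$ on $]-\infty,1+R^2]$ and to $0$ on $[2+R^2,\infty[$. Let $A$ bound $|a|$ on the support of $\chi(e^{-Lt}\mathcal E)$ for $0\le t\le T$, and put

$$\nu_t:=e^{At}\chi(e^{-Lt}\mathcal E)\,\mu_t .$$

By (1) and (5), $\langle b,\nabla\mathcal E\rangle=2\langle x-F,v\rangle\le L\mathcal E$ almost everywhere for $\mu_t\,dt$. Together with (7), this shows that $\partial_t\nu_t+\operatorname{div}(b\nu_t)$ has a nonnegative, bounded, compactly supported density with respect to $\mu_t$. The family $(\nu_t)$ is narrowly continuous, and $b\in L^2(\nu_t\,dt)$ because $DP\in L^2_{\rm loc}$. Lemma 2.3 yields a measure $\mathbf m_R$ on integral curves $(u,v)$ of $b$, with

$$(e_0)_\#\mathbf m_R=\nu_0\ge\mu_0|_{R\mathbb B},\qquad(e_t)_\#\mathbf m_R\le\nu_t\le e^{AT}\mu_t.\tag{8}$$

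By Fubini's theorem, $\mathbf m_R$-almost every curve satisfies $\int_0^Tg(t,u)^2dt<\infty$ and $v(t)\in C(t,u(t))$ for almost every $t$. For such a curve, $\dot u=v$, and $P(\dot v+F)=0$ by (1). Hence $\mathbf m_R$ is concentrated on a $\sigma$-compact set of regular solutions. By (8), their initial conditions cover $\mu_0$-almost all of $R\mathbb B$. □

Uniqueness rests on two lemmas. Both use only Assumption 1, and all initial conditions in them lie in $R\mathbb B$.

**Lemma 3.1** *Let $u$ be a regular solution and $G(t):=g(t,u(t))$. Then $P(t,u(t))$ agrees almost everywhere with an absolutely continuous map $\Pi:[0,T]\to\mathcal G$. One has $\Pi\dot u=\dot u$ everywhere, and $\|\dot\Pi\|+\|\ddot u\|\le cG$ almost everywhere.*

*Proof* Lemma 2.1(i) gives

$$\|P(t,u(t))-P(s,u(s))\|\le c\,(G(t)+G(s))\,|t-s|.$$

The difference quotients are therefore bounded in $L^2$. So $\Pi\in W^{1,2}$ exists, and passing to the limit gives $\|\dot\Pi\|\le cG$. The identity $\Pi\dot u=\dot u$ holds everywhere by continuity. Differentiating it and using (3), we get $\ddot u=\dot\Pi\dot u-\Pi F$. □

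**Lemma 3.2** *Let $u$ be a regular solution. Let $\tilde u$ be a solution for a Borel field $\tilde P$ with values in $\mathcal G$ and the same force. Suppose that nonnegative functions $\Gamma,\Delta\in L^2(0,T)$ satisfy, almost everywhere,*

$$g(t,u)\le\Gamma,\qquad\|\ddot{\tilde u}\|\le\Gamma,\qquad\|P(t,u)-\tilde P(t,\tilde u)\|\le\Gamma\|u-\tilde u\|+\Delta .$$

*Then*

$$\|u-\tilde u\|_{W^{1,2}}\le\big(\|u_0-\tilde u_0\|+\|v_0-\tilde v_0\|+\|\Delta\|_2\big)\exp\big(c\|\Gamma\|_2^2\big).$$

*Proof* Let $v,\tilde v$ be the velocities and $f,\tilde f$ the forces along the two curves. Put $\tilde\Pi:=\tilde P(t,\tilde u)$ and $\tilde r:=\dot{\tilde v}+\tilde f$. By (3), $\tilde\Pi\tilde v=\tilde v$, $\tilde\Pi\tilde r=0$ and $\Pi\dot v=-\Pi f$. The absolutely continuous function $w:=\Pi(v-\tilde v)$ thus satisfies

$$v-\tilde v=w+(\Pi-\tilde\Pi)\tilde v,\tag{9}$$

$$\dot w=\dot\Pi(v-\tilde v)-\Pi(f-\tilde f)-(\Pi-\tilde\Pi)\tilde r.\tag{10}$$

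The point is that no difference of derivatives of projections occurs in (10). Let $E:=\|u-\tilde u\|+\|w\|$. Since $\Gamma\ge1$, Lemma 3.1, (9) and (10) give

$$\dot E\le c\Gamma\big(E+\|\Pi-\tilde\Pi\|\big)\le c\Gamma^2E+c\Gamma\Delta .$$

By Gronwall's inequality, $\max E\le(E(0)+c\|\Gamma\|_2\|\Delta\|_2)\exp(c\|\Gamma\|_2^2)$. Finally, $\|v-\tilde v\|\le c(\Gamma E+\Delta)$ by (9). The remaining factors can be absorbed in the exponential because $\|\Gamma\|_2^2\ge T$. □

**Theorem 3.2** *(Uniqueness) Let Assumption 1 hold.*

(i) *Each initial condition has at most one regular solution. More precisely, regular solutions starting in $R\mathbb B$ satisfy*

$$\|u-\tilde u\|_{W^{1,2}}\le\big(\|u_0-\tilde u_0\|+\|v_0-\tilde v_0\|\big)\exp\Big(c\int_0^T\big(g(t,u)^2+g(t,\tilde u)^2\big)dt\Big).$$

(ii) *If Assumption 2 also holds, there is exactly one flow, up to $\mu_0$-null sets. Almost all of its trajectories are regular.*

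(iii) *If $P\in W^{1,p}_{\rm loc}$ with $p>d+1$, a regular solution is the only solution in $W^{2,2}(0,T;H)$ with its initial condition.*

*Proof* For (i), apply Lemma 3.2 with $\Delta=0$ and $\Gamma=c(g(t,u)+g(t,\tilde u))$. Its hypotheses follow from Lemmas 2.1(i) and 3.1. For (iii), use Lemma 2.1(iii) and $\Gamma=g(t,u)+\|\ddot{\tilde u}\|$.

By (i), $e_0$ is injective on the union of the $\sigma$-compact sets that carry the measures $\mathbf m_R$, $R\in\mathbb N$. Its inverse is Borel, and (8) shows that it is a flow with $K_R=e^{AT}$. Conversely, (6) with $\phi=g^2$ shows that almost all trajectories of any flow are regular. This proves (ii). □

The flow is continuous under weak convergence of the constraints, although the reaction forces depend on their derivatives.

**Theorem 3.3** *(Stability) Let $P$ and $P^n$ satisfy Assumptions 1 and 2, with the same $F$ and with the local bounds of Assumption 2 uniform in $n$. Suppose that $P^n\to P$ weakly in $W^{1,2}_{\rm loc}$. Let $O^n(x)$ be Borel orthogonal matrices that map $C(0,x)$ onto $C^n(0,x)$ and converge to $I$ locally in measure. Then the flows satisfy*

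$$\|u^n_{(x,O^n(x)v)}-u_{(x,v)}\|_{W^{1,2}}\to0\quad\text{locally in }\mu_0\text{-measure}.$$

Such matrices exist, since the traces at $t=0$ converge in $L^2_{\rm loc}$. Where $\|P^n-P\|\le1/2$, one can take the orthogonal polar factor of $P^nP+(I-P^n)(I-P)$.

*Proof* Write $u$ and $u^n$ for the two trajectories. Choose the functions $g^n$ of Lemma 2.1(i),(ii) bounded in $L^2_{\rm loc}$. Lemma 3.2 applies with

$$\Gamma_n=c\big(g(t,u)+g(t,u^n)+g^n(t,u^n)\big),\qquad\Delta_n=\|P-P^n\|(t,u^n).$$

The map $(x,v)\mapsto(x,O^nv)$ preserves $R\mathbb B$ and sends $\mu_0$ to $(\rho/\rho^n)\mu_0^n$. The constants in (6) are uniform in $n$. Hence $\int_{R\mathbb B}\|\Gamma_n\|_2^2\,d\mu_0$ is bounded, and $\int_{R\mathbb B}\|\Delta_n\|_2^2\,d\mu_0\to0$ by Rellich's theorem. Chebyshev's inequality gives the result. □

We turn to the computation of solutions. Since $P$ need not be continuous, we average it at the scale of the step. Let $\bar P_h(z)$ be the mean of $P$ over the space-time ball $z+h\mathbb B$. Let $P_h(z)$ be any point of $\mathcal G$ nearest to $\bar P_h(z)$, and put $C_h(z):=\operatorname{ran}P_h(z)$. Thus $C_h$ is spanned by $k$ leading eigenvectors of $\bar P_h$. We apply the scheme of [5] to $C_h$.

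**Algorithm**

`Initialization.` Put $h:=T/n$ and $t_i:=ih$, and start from $(u_0,v_0)$.

`Iteration.` For $0\le i<n$, put $f_i:=F(t_i,u_i,v_i)$ and

$$u_{i+1}:=u_i+hv_i,\qquad v_{i+1}:=\operatorname{proj}\big(C_h(t_{i+1},u_{i+1});\,v_i-hf_i\big).$$

**Theorem 3.4** *(Convergence) Let Assumption 1 hold, and let $u$ be a regular solution starting from $(u_0,v_0)\in R\mathbb B$. For all $n$ beyond a threshold that may depend on $u$,*

$$\max_i\|u_i-u(t_i)\|+\Big(h\sum_{i<n}\|v_i-\dot u(t_i)\|^2\Big)^{1/2}\le h\exp\Big(c\int_0^Tg(t,u(t))^2dt\Big).$$

*In particular, under Assumptions 1 and 2, the algorithm converges with order one for $\mu_0$-almost every initial condition. If $P\in W^{1,p}_{\rm loc}$ with $p>d+1$, the same holds with $C$ in place of $C_h$.*

*Proof* Put $z(t):=(t,u(t))$ and $v:=\dot u$, and take $G,\Pi$ from Lemma 3.1. We first claim that, for each fixed $K\ge1$, there are nonnegative functions $\varepsilon_h$ with $\|\varepsilon_h\|_2\to0$ such that, for almost every $t$,

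$$\|P_h(z(t)+y)-\Pi(t)-DP(z(t))y\|\le h\,\varepsilon_h(t)\quad\text{whenever }\|y\|\le Kh.\tag{11}$$

With $\bar P_h$ in place of $P_h$, the left side is at most $(K+1)^{d+2}h\,\omega(z(t),(K+1)h)$. By (1) and the choice of $P_h$, we may therefore take

$$\varepsilon_h(t):=2(K+1)^{d+2}\omega\big(z(t),(K+1)h\big)+\min\{KG(t),\,cK^2G(t)^2h\}.$$

This tends to zero in $L^2$ by Lemma 2.1(ii) and dominated convergence. If $p>d+1$, Lemma 2.1(iii) and dominated convergence give (11) for $P_h=P$. From now on, (11) is the only property of $P_h$ that we use.

Since $\|v_{i+1}\|\le\|v_i\|+h\|f_i\|$, the iterates are bounded by a constant $c$. Let $V\le c$ bound both $1+\|v_i\|$ and $1+\|v(t)\|$. Write

$$z_i:=(t_i,u_i),\qquad\Pi_i:=\Pi(t_i),\qquad P_0:=\Pi_0,\qquad P_i:=P_h(z_i)\quad(i\ge1).$$

Then $P_iv_i=v_i$. Define

$$w_i:=\Pi_i(v(t_i)-v_i),\qquad E_i:=h+\|u_i-u(t_i)\|+\|w_i\|,$$

so that $E_0=h$. Let $\Gamma:=G+\varepsilon_h$, and let $\gamma_i\ge1$ be the mean of $\Gamma$ on $I_i:=[t_i,t_{i+1}]$. The number $K$ will be chosen at the end, and the constants $c$ do not depend on it.

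Suppose that $E_i\le(K-2V)h$. For $t\in I_i$, both $z_i$ and $z_{i+1}$ lie within distance $E_i+2Vh\le Kh$ of $z(t)$, and $\|z_{i+1}-z_i\|\le Vh$. The oscillations of $\Pi$ and $v$ on $I_i$ are at most $ch\gamma_i$. We apply (11) at the two points and average over $t\in I_i$. This gives

$$\|P_i-\Pi_i\|+\|P_{i+1}-\Pi_{i+1}\|\le c\gamma_iE_i,\qquad\|P_{i+1}-P_i\|\le ch\gamma_i.\tag{12}$$

For $i\ge1$, the second bound comes from subtracting the two instances of (11). For $i=0$, it follows from the first bound and $E_0=h$. As in (9), we deduce

$$\|v(t_i)-v_i\|\le c\gamma_iE_i,\tag{13}$$

and hence $\|u_{i+1}-u(t_{i+1})\|\le\|u_i-u(t_i)\|+ch\gamma_iE_i$.

Let $f:=F(t,u,v)$ and $r:=\dot v+f$, so that $\Pi r=0$ and $\|r\|\le cG$. The discrete reaction

$$r_i:=v_{i+1}-v_i+hf_i=(P_{i+1}-P_i)v_i+h(I-P_{i+1})f_i$$

satisfies $P_{i+1}r_i=0$ and $\|r_i\|\le ch\gamma_i$. The counterpart of (10) is

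$$\begin{aligned}w_{i+1}-w_i={}&(\Pi_{i+1}-\Pi_i)(v(t_i)-v_i)+\int_{I_i}(\Pi_{i+1}-\Pi)r\,dt\\&-\Pi_{i+1}\int_{I_i}(f-f_i)\,dt-(\Pi_{i+1}-P_{i+1})r_i .\end{aligned}$$

By (12), (13) and $h\le E_i$, each of the four terms has norm at most $ch\gamma_i^2E_i$. Since $h\gamma_i^2\le\int_{I_i}\Gamma^2$, we obtain

$$E_{i+1}\le E_i\exp\Big(c_1\int_{I_i}\Gamma^2dt\Big),$$

with $c_1$ independent of $K$ and $h$.

Now put $K_0:=\exp(2c_1(\|G\|_2^2+1))$ and $K:=K_0+2V$. Take $h$ so small that $\|\varepsilon_h\|_2\le1$. By induction, $E_i\le K_0h$ for every $i$. This is the estimate for the positions. Squaring (13) and summing gives the estimate for the velocities. □

We now show that the exponent two cannot be lowered. Below it, no integrability condition along trajectories of the kind used in Definition 3.1 selects a solution.

**Theorem 3.5** *(Sharpness) Let $d=3$, $k=2$, $F=0$ and $T=3$. There is a continuous, time-independent field $P$ which belongs to $W^{1,p}_{\rm loc}$ for every $1\le p<2$ and satisfies Assumption 2 with $P\operatorname{div}(\rho P)=0$, such that the following statements hold on a nonempty relatively open set $\Omega\subset\operatorname{gph}C$.*

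(i) *For every Borel selection $\xi\mapsto u_\xi$ of solutions on a Borel subset of $\Omega$, the final states $(u_\xi(T),\dot u_\xi(T))$ lie in a $\mu_T$-null set. In particular, no flow exists.*

(ii) *For every nonnegative Borel function $\phi\in L^1_{\rm loc}(\mathbb R\times H)$, $\mu_0$-almost every $\xi\in\Omega$ is the initial condition of uncountably many solutions with $\int_0^T\phi(t,u(t))\,dt<\infty$.*

*Proof* We use coordinates $(s,y,\zeta)$ and a large integer $n_0$. Constants, including those in $O(\cdot)$, do not depend on $n_0$ or on the indices $n,N$ below.

*Step 1: the surface.* Call the intervals

$$[\,j/2+n^{-2},\ (j+1)/2-n^{-2}\,],\qquad j\in\mathbb Z,$$

the *cells of order $n$*. Mollifying a square wave and integrating twice, we get a smooth 1-periodic function $W_n$ with

$$|W_n|\le\tfrac12,\qquad|W_n'|\le1,\qquad|W_n''|\le1,\qquad|W_n'''|\le cn^2,$$

and with $|W_n''|=1$ on these cells. Put $\beta_n:=\sqrt{2+2W_n}$, so that $\beta_n\beta_n''+\beta_n'^2=W_n''$. Fix $\chi\in C_c^\infty(]0,1[)$ with $\int\chi'^2=1$. For $n\ge n_0$, define

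$$\ell_n:=n^{-4}2^{-n},\qquad\psi_n(s,y):=2^{-3n/2}\chi\Big(\frac{s-1/n}{\ell_n}\Big)\beta_n(2^ny).$$

These functions are supported in the disjoint strips $S_n:=\{1/n<s<1/n+\ell_n\}$. They satisfy

$$\|\nabla\psi_n\|\le cn^42^{-n/2},\qquad\|D^2\psi_n\|\le cn^82^{n/2},\tag{14}$$

$$\det D^2\psi_n=\frac{n^4}{\ell_n}\big(\chi\chi''\beta_n\beta_n''-\chi'^2\beta_n'^2\big).\tag{15}$$

The series $\sum\ell_n(n^82^{n/2})^p$ converges for $p<2$. Hence $\psi:=\sum_{n\ge n_0}\psi_n$ is Lipschitz, of class $C^1$, and belongs to $W^{2,p}_{\rm loc}$ for these $p$. Let $\Sigma$ be its graph, and let $C$ be the field of Remark 1(iii). This field has the required regularity and satisfies Assumption 2. Let $\Sigma_N$ be the smooth graph of $\sum_{n_0\le n\le N}\psi_n$.

By a geodesic we mean a unit-speed $W^{2,1}_{\rm loc}$ curve on the surface with normal acceleration. Consider a geodesic of $\Sigma$ or $\Sigma_N$ whose velocity at some point outside the strips is $(\sqrt{1-\eta^2},\eta,0)$, with $|\eta|<3/4$. As long as $\dot s\ge1/2$, it crosses $S_n$ in time at most $2\ell_n$. By (14), its velocity varies there by $O(n^42^{-n/2})$. Outside the strips it is straight. For large $n_0$, the total variation of its velocity is thus less than $1/100$, and $\dot s\ge1/2$ persists in both time directions.

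We describe a crossing of $s=0$ or $s=1$ by the pair $q=(y,\eta)$, where $\eta=\dot y$. Put $Z:=\mathbb R\times\,]-\frac12,\frac12[$. Follow the geodesic of $\Sigma$ backwards from the state $q'\in Z$ on $s=1$. It is unique, because $\Sigma$ is smooth for $s>0$, and it reaches $s=0$ in a state $\Psi(q')$. Define $\Psi_N$ in the same way for $\Sigma_N$.

Each $\Psi_N$ is a Poincaré map of a smooth geodesic flow, so it is injective and preserves the area $dy\,d\eta$. The two backward geodesics agree down to $s=1/N$. Therefore $\Psi_N\to\Psi$ uniformly, and $\Psi$ is continuous.

*Step 2: expansion.* Fix $N$ and $|\eta|<3/4$, and put $\kappa:=\sqrt{1-\eta^2}$. The geodesic of $\Sigma_N$ that leaves $s=0$ in the state $(y,\eta)$ meets $s=1/n$ at an ordinate $Y_n(y)$. Its *phase* there is $\theta_n=\theta_n^N(y,\eta):=2^nY_n(y)$. Primes on $Y_n$ and $\theta_n$ denote derivatives in $y$. Note that $\theta_N'=2^N$.

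The normal component $J$ of the variation of this geodesic with respect to $y$ solves Jacobi's equation

$$\ddot J+\mathcal KJ=0,\qquad\mathcal K=\frac{\det D^2\psi_n}{(1+\|\nabla\psi_n\|^2)^2}\ \text{ on }S_n\quad(n\le N),$$

with $\mathcal K=0$ elsewhere. Let $J_n,\dot J_n$ be the values at $s=1/n$. Then $J_n=\dot s\,Y_n'$, $J_N=\kappa$ and $\dot J_N=0$. Also, $\dot s=\kappa(1+O(n^{-2}))$ for $s\le1/(n-1)$.

Let $n_0<n\le N$. Suppose that $\theta_n$ lies in a cell of order $n$, that $J_n\ne0$, and that $|\dot J_n|\le2n^2|J_n|$. While the geodesic crosses $S_n$, the argument of $\beta_n$ changes by at most $2n^{-4}$. Hence $\beta_n\beta_n''$ and $\beta_n'^2$ change by $O(n^{-2})$. Since $\int\chi\chi''=-1$, formula (15) gives, over this crossing,

$$\int\mathcal K\,dt=-\frac{n^4}\kappa\big(W_n''(\theta_n)+O(n^{-2})\big),\qquad\int|\mathcal K|\,dt=O(n^4).$$

The integral form of Jacobi's equation shows that $J=J_n(1+O(n^4\ell_n))$ throughout the crossing. At the exit, therefore,

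$$\dot J=n^4\kappa^{-1}J_n\big(\pm1+O(n^{-2})\big).$$

The straight flight to $s=1/(n-1)$ lasts $(1+O(n^{-2}))/(\kappa n(n-1))$. With $A_n:=n^3/(\kappa^2(n-1))\ge n^2$, we obtain

$$|J_{n-1}|=A_n\big(1+O(n^{-2})\big)|J_n|,\qquad|\dot J_{n-1}|\le2(n-1)^2|J_{n-1}|.$$

We can thus argue by downward induction from $N$. If $\theta_m$ lies in a cell of order $m$ for every $n\le m\le N$, then

$$|\theta_{n-1}'|=\tfrac12A_n\big(1+O(n^{-2})\big)|\theta_n'|\ne0.\tag{16}$$

Call an interval of values of $y$ an *$n$-interval* if $\theta_n$ maps it onto a cell of order $n$, and each $\theta_m$ with $n<m\le N$ maps it into a cell of order $m$. The numbers $A_m$ do not depend on $y$, and $\sum_{m\ge n_0}m^{-2}$ is small. By (16), the functions $\theta_n$ and $\theta_{n-1}$ are therefore monotone on an $n$-interval, and each of their derivatives varies there by a factor of at most two.

By (16) again, $\theta_{n-1}$ maps an $n$-interval onto an interval of length at least $n^2/5$. The cells of order $n-1$ contained in this image cover it, except for a proportion $O(n^{-2})$. So disjoint $(n-1)$-intervals cover every $n$-interval, except for a proportion $O(n^{-2})$. By iteration, disjoint $n$-intervals cover every $N$-interval, except for a proportion $O(1/n)$. The $N$-intervals repeat with period $2^{-N-1}$ and miss a proportion $4N^{-2}$ of the line.

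Let $\Theta$ be an interval of length $1/n$. In each $n$-interval, the proportion of points with $\theta_n\in\Theta$ is $O(1/n)$. Integrating in $\eta$ and using Fatou's lemma, we conclude that

$$\limsup_{N\to\infty}\big|\{q\in U:\theta_n^N(q)\in\Theta\}\big|\le\frac cn\,|U|\tag{17}$$

for every $n>n_0$ and every finite union $U$ of bounded open rectangles in $\{|\eta|<3/4\}$.

*Step 3: $\Psi$ is injective on no Borel set of positive area.* By inner regularity, it suffices to consider a compact set $E\subset Z$ on which $\Psi$ is injective. Fix a bounded open rectangle $U_0\subset\{|\eta|<3/4\}$ containing $\Psi(E)$, and fix $n>n_0$.

The continuous function $\theta_n^N\circ\Psi_N$ does not depend on $N\ge n$. Choose finitely many disjoint compact sets $E_j\subset E$ with $\sum_j|E_j|\ge|E|/2$, such that this function maps each $E_j$ into an interval $\Theta_j$ of length $1/n$. The compact sets $\Psi(E_j)$ are disjoint. They have disjoint neighborhoods $U_j\subset U_0$ which are finite unions of open rectangles. For large $N$,

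$$\Psi_N(E_j)\subset\{q\in U_j:\theta_n^N(q)\in\Theta_j\}.$$

Since $\Psi_N$ preserves area, (17) gives $|E_j|\le c|U_j|/n$. Thus $|E|\le2c|U_0|/n$. As $n$ is arbitrary, $|E|=0$.

*Step 4: conclusion.* A solution of $(\mathcal S)$ has constant speed $\sigma$ and constant height $\lambda:=\zeta-\psi(s,y)$. If $\sigma>0$, it is a vertical translate of a geodesic of $\Sigma$, run at speed $\sigma$.

Let $\Omega$ consist of the states in $\operatorname{gph}C$ with $s<0$ and $1<\sigma<2$ whose straight motion reaches $s=0$ at a time $t_0\in\,]0,1[$, in a state $q\in Z_0:=\mathbb R\times\,]-\frac14,\frac14[$. Put $\alpha:=(t_0,\sigma,\lambda)$. Then $(q,\alpha)$ are smooth coordinates on $\Omega$, and $\mu_0=\sigma^2dq\,d\alpha$.

By Step 1, every solution from $\Omega$ crosses $s=1$ before time $T$, in a state $q'\in Z$. Conversely, each pair $(q',\alpha)$ with $q'\in Z$ determines a solution $u_{q',\alpha}$. Its initial condition is $\hat\Psi(q',\alpha):=(\Psi(q'),\alpha)$, in the same coordinates extended to $|\eta|<3/4$. By Step 3 and Fubini's theorem,

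$$\text{every Borel set on which }\hat\Psi\text{ is injective is null}.\tag{18}$$

The parameters $(q',\alpha)$ of the solutions in a Borel selection form such a set. The final states lie in the flat region $s>1$. They have the smooth coordinates $(q',t_1,\sigma,\lambda)$, where $t_1$ is the time of crossing $s=1$. Since $t_1-t_0$ depends only on $(q',\sigma)$, Fubini's theorem shows that they form a null set. This proves (i).

For (ii), let $\mathcal R$ be the Borel set of parameters for which $\int_0^T\phi(t,u_{q',\alpha}(t))\,dt<\infty$. We claim that $\mathcal R$ has full measure. The corresponding solutions $u^N_{q',\alpha}$ for $\Sigma_N$ start from $(\Psi_N(q'),\alpha)$. By area preservation and Liouville's theorem, the image of $dq'\,d\alpha$ under $(q',\alpha)\mapsto u^N_{q',\alpha}(t)$ has a density bounded uniformly in $N$ and $t$. Since $u^N_{q',\alpha}\to u_{q',\alpha}$ uniformly, the same bound holds for $u_{q',\alpha}(t)$. Integrating over bounded sets of parameters proves the claim.

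Next, let $E\subset Z_0$ be compact. Then $E\subset\Psi_N(Z)$, so $|\Psi_N^{-1}(E)|=|E|$. For each $r>0$ and large $N$, the set $\Psi_N^{-1}(E)$ lies in the bounded set $\Psi^{-1}(E+r\mathbb B)$. Letting $r\to0$, we get

$$|\Psi^{-1}(E)|\ge|E|.\tag{19}$$

The set of $\xi\in\Omega$ for which $\mathcal R\cap\hat\Psi^{-1}(\xi)$ is countable is coanalytic [24, Theorem 29.19], hence measurable. Suppose that it contains a compact set $E'$ of positive measure. By the Lusin–Novikov theorem [24, Theorem 18.10], the domain of a countable-to-one Borel map is a countable union of Borel sets on which the map is injective. Thus $\mathcal R\cap\hat\Psi^{-1}(E')$ is null by (18). But it has positive measure, by (19), Fubini's theorem and the claim. This contradiction proves (ii). □

*Remark 2* Theorem 3.2(i) does not extend to unilateral constraints. In both examples below, $F=0$, $T=1$ and $u_0=v_0=0$.

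(i) The convex sets

$$C(t,x)=\{v\in\mathbb R^2:\ |v_2|\le1,\ v_1\ge t,\ v_1+2tv_2\ge t+6x_2\}$$

are Lipschitz in $(t,x)$ for the Hausdorff distance. Both $(t^2/2,0)$ and $(t^2/2,t^3/3)$ solve $(\mathcal S)$. So [5, Theorem 3.3] needs a further hypothesis when $C$ depends on the state.

(ii) Let $H=\mathbb R$ and $I_n=[1/n,1/n+2^{-n}]$ for $n\ge10$. Let $v$ be continuous, rise affinely from $2^{-n-1}$ to $2^{-n}$ on each $I_n$, and be locally constant elsewhere on $]0,1]$. Put $u(t)=\int_0^tv$, $a(0,x)=0$ and

$$a(t,x)=v(t)\min\{1,|x|/u(t)\}\sum_n\big(1-2^nd(t,I_n)\big)_+\qquad(t>0).$$

Both $0$ and $u$ solve $(\mathcal S)$ for $C(t,x)=[a(t,x),\infty[$. The $n$th term is supported in a time interval of length $3\cdot2^{-n}$, on which $v/u\le cn^2$ and hence $\|Da\|\le cn^2$. Thus $\|Da(t,x)\|\le\gamma(t)$, with $\gamma\in L^p$ for every finite $p$. The inequality of Lemma 2.1(i) holds for the Hausdorff distance, with $g=c(1+\gamma+\mathcal M\gamma)$. All powers of this $g$ are integrable along both solutions.

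## 4 Conclusions

For second-order sweeping by linear subspaces of $\mathbb R^d$, with a Lipschitz force and a locally bounded divergence, the critical Sobolev exponent is two. At this exponent the flow exists, is unique and is stable, and the averaged catching-up algorithm computes almost every trajectory with order one. Below it, a flow need not exist, even for the tangent planes of a $C^1$ surface. The identities (9) and (10) are valid in any Hilbert space, but our existence proof is finite dimensional. We leave open its extension to infinite dimensions, as well as the convergence of the algorithm without averaging when $2\le p\le d+1$.
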